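\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewenvironment{abstract}{\section*{Abstract}\small}{}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\nc}{\mathrel{\mid\!\sim}}
\newcommand{\Cn}[1]{{\vdash}(#1)}
\newcommand{\Co}[1]{{\nc}(#1)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\false}{\mathit{false}}

\title{Deciding the First-order Laws of Pivotal Consequence Relations over a Countable Classical Language}
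\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pivotal consequence relation draws from a set of premisses what is true in those of its models that lie in a fixed set of valuations, the pivot. Ben-Naim showed that these relations have no normal characterization, that is, none by universal conditions of limited size. We study all first-order conditions on them, with any alternation of quantifiers over formulas and over sets of formulas, both taken up to logical equivalence. The framework is classical propositional logic with countably many atoms, and pivots are arbitrary. We prove, in ZFC, that it is decidable whether such a condition holds for all pivotal relations. The same is true for all supraclassical closure relations with Disjunction in the premisses. Consequently, an algorithm decides whether a proposed first-order condition, added to these basic postulates, characterizes the pivotal relations. We then determine exactly which first-order definable families of pivotal relations have a normal characterization, and show that this too is decidable. The proofs rest on a composition theorem and on an analogue, for perfect sets of valuations, of a completely separable almost disjoint family. Validity becomes undecidable without Disjunction in the premisses, for preferential relations, and in the frameworks of $\mathcal{FOUR}$ and $J_3$.
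\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Fix a set $I$ of valuations, called a pivot, and conclude $\alpha$ from $\Gamma$ when every model for $\Gamma$ in $I$ is a model for $\alpha$. D.~Makinson proposed the resulting {\it pivotal consequence relations} as a bridge from classical to non-monotonic logic \cite{Mak03, Mak05}. They extend classical consequence, they are closure operations, and they satisfy Disjunction in the premisses. We call a relation with these properties a {\it disjunctive closure relation}.

The compact disjunctive closure relations are known to be exactly those given by a definable pivot. Makinson asked for a representation theorem that covers arbitrary pivots. J.~Ben-Naim \cite{BN05}, building on ideas of K.~Schlechta \cite{Sch04}, showed that over infinitely many atoms there is no {\it normal} one: no universally quantified condition which applies the relation at most as many times as there are formulas will do. He also gave a characterization which is not normal, with nested quantifiers over valuations and sets of premisses.

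The theory of pivotal relations must therefore deal with conditions of higher logical complexity than the usual postulates. This leaves three general questions. Which of these conditions are laws of pivotal consequence? Which of them yield representation theorems? And which of the families they define can be characterized normally after all? The purpose of the present paper is to answer these questions for classical propositional logic with countably many atoms. We treat all {\it elementary conditions}. These are the first-order statements about $\vdash$ and $\nc$ whose variables range over formulas and over arbitrary sets of formulas, both taken up to logical equivalence.

Our first contribution is an algorithm which decides whether an elementary condition holds for all disjunctive closure relations (Proposition~\ref{main}). The condition may involve several relations. Being pivotal is itself elementary. So the algorithm decides which elementary conditions are laws of pivotal consequence, and which of them, together with the postulates of disjunctive closure, characterize the pivotal relations (Proposition~\ref{cor}). No assumption is made on the pivots, and none beyond ZFC on set theory.

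Our second contribution settles the existence of normal characterizations for every family of pivotal relations defined by an elementary condition (Proposition~\ref{normal}). Such a family has one iff all its pivots are both $F_\sigma$ and $G_\delta$ and it is closed under a simple kind of approximation from within. This criterion is decidable. For countably many atoms, the impossibility result of \cite{BN05} is one instance of it.

Finally, we show that decidability is lost in three neighbouring settings (Proposition~\ref{undec}): closure relations without Disjunction in the premisses, preferential relations, and pivotal relations in the two many-valued frameworks of \cite{BN05}.

Let us compare the first contribution with earlier work. In topological terms, it concerns the lattice of closed subsets of the Cantor space, expanded by arbitrary sets of points or, more generally, by arbitrary $\sigma$-ideals of closed sets. For $F_\sigma$ pivots, decidability follows from M.~Rabin's theorem \cite{Rab69}. For Borel pivots, it follows from S.~Manthe's theorem \cite{Man24}, which extends to larger classes under determinacy hypotheses. Arbitrary pivots obey fewer laws than Borel ones (see Section~\ref{secelem}), so these results do not answer our question. Indeed, arbitrary sets are a known source of undecidability. The unrestricted monadic theory of the real line is undecidable \cite{She75, GS82}. Under the continuum hypothesis, arbitrary sets as parameters and quantifiers over countable sets already suffice \cite[Theorem~7.2]{She75}. Y.~Gurevich \cite{Gur82} studied lattices of closed sets of zero-dimensional spaces, and showed that those of the rationals, the irrationals, and the Cantor space are elementarily equivalent (see also \cite{Hei92}). That result concerns a space on its own, whereas an elementary condition also sees the valuations outside the pivot.

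The proof has two halves. The first follows the composition method of S.~Shelah \cite{She75}, also used in \cite{Man24}: the theory of a space is computed from invariants of uniform pieces. Our invariants are akin to Manthe's coarse types. The second half determines which invariants occur, and here non-Borel sets must be built. We construct a partition of the Cantor space into small closed sets such that every perfect set either lies locally inside one member or includes members of all prescribed kinds (Proposition~\ref{partition}). This is an analogue of a completely separable maximal almost disjoint family, whose existence in ZFC is a problem of Erd\H{o}s and Shelah \cite{ES72}. The idea of giving each member an address, so that only few earlier members need to be avoided, comes from Shelah's work on that problem \cite{She11, MRS14}. Separating perfect sets by their splitting levels is familiar from Sacks forcing, see e.g.\ \cite{Sim93}.

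The paper is arranged as follows. Section~\ref{secback} presents the framework, the relations, and the elementary conditions. Section~\ref{secdec} gives the decision procedure. Section~\ref{secnormal} is about normal characterizations, and Section~\ref{secundec} about the undecidable variants. We conclude in Section~\ref{secconc}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}\label{secback}

\subsection{The framework}

\begin{notation}
We denote by $\F$ the set of formulas of a classical propositional language with a countably infinite set of atoms, by $\V$ the set of its valuations, and by $\vdash$ classical consequence. For $\Gamma \subseteq \F$ and $V \subseteq \V$, $M_\Gamma$ is the set of models for $\Gamma$ and $T(V)$ the set of formulas true throughout $V$. We put $\bD := \{M_\Gamma : \Gamma \subseteq \F\}$. A {\it relation} is a subset $\nc$ of $\mathcal{P}(\F) \times \F$, and $\Co{\Gamma} := \{\alpha : \Gamma \nc \alpha\}$. Commas stand for unions, as in $M_{\Gamma, \alpha}$.
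\end{notation}

We identify $\V$ with the Cantor space $2^\omega$. For $v \neq w$, let $\delta(v,w)$ be the first index where they differ. Their distance is $2^{-\delta(v,w)}$. Then $\bD$ is the family of closed sets, and the sets $M_\alpha$ are the clopen ones.

\begin{notation}
A set is {\it crowded} iff it is nonempty and has no isolated point. It is {\it perfect} iff it is closed and crowded. A {\it portion} of a closed set is a nonempty relatively clopen subset of it. We put $\fc := 2^{\aleph_0}$. We denote by $\fd$ the least size of a subset of $\omega^\omega$ such that every element of $\omega^\omega$ is eventually dominated by one of its members. Thus $\aleph_1 \leq \fd \leq \fc$.
\end{notation}

We use the following facts freely (see \cite{Kec95}). If a nonempty closed set is a countable union of closed sets, one of them includes a portion of it (Baire). Every uncountable closed set includes a perfect set. Every perfect subset of $\V$ is homeomorphic to $\V$, and so includes $\fc$ disjoint perfect sets.

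\subsection{Pivotal and disjunctive closure relations}

\begin{definition}
A relation $\nc$ is {\it pivotal} iff there is $I \subseteq \V$ such that $\Co{\Gamma} = T(M_\Gamma \cap I)$ for all $\Gamma$. It is in addition {\it definability preserving} (DP) iff $I$ is closed, and {\it universe-codefinable} (UC) iff $I$ is open. The associated {\it pivotal-discriminative} relation holds between $\Gamma$ and $\alpha$ iff $\Gamma \nc \alpha$ and not $\Gamma \nc \neg\alpha$.
\end{definition}

These are the notions of \cite{BN05} in the present framework. The pivot is unique, since $v \notin I$ iff $T(\{v\}) \nc \false$.

\begin{definition}
A relation $\nc$ is a {\it disjunctive closure} (DC) relation iff for all $\Gamma, \Delta, \alpha, \beta$:
\begin{description}
\item[$(C0)$] $\Cn{\Gamma} \subseteq \Co{\Gamma}$;
\item[$(C1)$] if $\Gamma \subseteq \Delta$, then $\Co{\Gamma} \subseteq \Co{\Delta}$;
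\item[$(C2)$] $\Co{\Co{\Gamma}} = \Co{\Gamma}$;
\item[$(C3)$] $\Co{\Gamma, \alpha} \cap \Co{\Gamma, \beta} \subseteq \Co{\Gamma, \alpha \vee \beta}$.
\end{description}
A {\it $\sigma$-ideal} is a family $\bJ \subseteq \bD$ which contains $\emptyset$ and every closed set covered by countably many of its members. We allow $\bJ = \bD$.
\end{definition}

\begin{lemma}\label{ideals}
The equivalence
$$\Gamma \nc \alpha \quad\textrm{iff}\quad M_{\Gamma, \neg\alpha} \in \bJ$$
defines a bijection between DC relations and $\sigma$-ideals. The relation is pivotal with pivot $I$ iff $\bJ = \{F \in \bD : F \cap I = \emptyset\}$.
\end{lemma}

\begin{proof}
Let $\nc$ be DC. By $(C0)$--$(C2)$, $\Co{\Gamma}$ is closed under $\vdash$ and depends only on $M_\Gamma$. Put $\bJ := \{M_\Gamma : \Gamma \nc \false\}$, which is the only possible choice. It contains $\emptyset$ and all closed subsets of its members. If $\Gamma \nc \alpha$, then $\Gamma, \neg\alpha \nc \false$. Conversely, if $\Gamma, \neg\alpha \nc \false$, then $\alpha$ follows from both $\Gamma, \neg\alpha$ and $\Gamma, \alpha$, so $\Gamma \nc \alpha$ by $(C3)$.

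Suppose $M_\Gamma$ is covered by countably many members of $\bJ$, and let $K := M_{\Co{\Gamma}} \subseteq M_\Gamma$. If $K \neq \emptyset$, some portion $K \cap M_\alpha$ is in $\bJ$. Then $\Co{\Gamma} \nc \neg\alpha$, so $\neg\alpha \in \Co{\Gamma}$ and $K \cap M_\alpha = \emptyset$, which is impossible. Thus $K = \emptyset$, and $M_\Gamma \in \bJ$.

Now let $\bJ$ be a $\sigma$-ideal. The relation it defines clearly satisfies $(C0)$, $(C1)$, and $(C3)$. It satisfies $(C2)$ because $M_{\Gamma, \neg\alpha}$ is covered by $M_{\Co{\Gamma}, \neg\alpha}$ and the countably many sets $M_{\Gamma, \neg\beta}$ with $\Gamma \nc \beta$. The last claim is immediate.
\end{proof}

\subsection{Elementary conditions}\label{secelem}

\begin{definition}
Take variables for formulas and variables for sets of formulas. Formula terms are built with the connectives and $\false$. Set terms are built by the operations $\{\alpha\}$, $\Gamma \cup \Delta$, $\Cn{\Gamma}$, and ${\nc_i}(\Gamma)$, for $1 \leq i \leq k$. An {\it elementary condition} on $\nc_1, \ldots, \nc_k$ is a sentence obtained from atomic statements $\Gamma \vdash \alpha$ and $\Gamma \nc_i \alpha$ by Boolean operations and quantifiers of both sorts.
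\end{definition}

There is no symbol for membership in $\Gamma$, so premisses are seen only through their consequences. One can say $M_\Delta \subseteq M_\Gamma$, and one can quantify over valuations, as complete consistent sets of formulas.

\begin{remark}\label{translation}
For DC relations with $\sigma$-ideals $\bJ_1, \ldots, \bJ_k$, elementary conditions translate effectively into first-order sentences about $\langle \bD, \subseteq, \bJ_1, \ldots, \bJ_k \rangle$, and conversely. Indeed, the clopen sets are the complemented elements of $\bD$, and $M_{{\nc_i}(\Gamma)}$ is the greatest closed set included in all clopen $U$ with $M_\Gamma \setminus U \in \bJ_i$.
\end{remark}

Here are some examples. A DC relation is pivotal iff every closed set outside $\bJ$ has a singleton subset outside $\bJ$, and this is elementary. So are DP, UC, and the conditions $(\nc\!0)$--$(\nc\!5)$ of \cite{BN05}. So is the statement that some perfect set is included in the pivot or disjoint from it. This last one holds for all Borel pivots, but it is not a law of pivotal consequence, since it fails for a Bernstein set.

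%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decidability}\label{secdec}

This section is devoted to the two following results. Recall that the language is classical and has countably many atoms.

\begin{proposition}\label{main}
There is an algorithm which, given $k$ and an elementary condition on $\nc_1, \ldots, \nc_k$, decides whether it holds for all $k$-tuples of DC relations.
\end{proposition}

\begin{proposition}\label{cor}
The following questions about an elementary condition $\varphi$ on one relation are decidable:
\begin{description}
\item[$(0)$] whether $\varphi$ holds for all pivotal relations;
\item[$(1)$] whether $\varphi$ holds for all pivotal-discriminative relations;
\item[$(2)$] whether the relations satisfying $(C0)$--$(C3)$ and $\varphi$ are exactly the pivotal ones.
\end{description}
The same is true for the DP and the UC versions of these families.
\end{proposition}

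In Section~\ref{sectypes}, we define types, which record all first-order information of a given depth, and profiles, which are much simpler. In Section~\ref{seccomp}, we compute types from profiles. In Sections~\ref{secpart} and \ref{secprof}, we find the profiles that occur. Section~\ref{secproof} puts the pieces together.

\subsection{Colourings, types, and profiles}\label{sectypes}

\begin{definition}
A {\it space} is a nonempty closed subset $Z$ of $\V$. Let $\Sigma$ be a finite set. A {\it $\Sigma$-colouring} of $Z$ is a function $c$ from the closed subsets of $Z$ to $\mathcal{P}(\Sigma)$ such that:
\begin{description}
\item[$(0)$] $c(F) = \emptyset$ iff $F = \emptyset$;
\item[$(1)$] $c(F) = \bigcup_j c(F_j)$ whenever $F$ is the union of countably many closed sets $F_j$.
\end{description}
For closed $G \subseteq Z$, we denote by $c^G$ the $(\Sigma \times \{0,1\})$-colouring such that $(\sigma, 1) \in c^G(F)$ iff $\sigma \in c(F \cap G)$, and $(\sigma, 0) \in c^G(F)$ iff $\sigma \in c(H)$ for some closed $H \subseteq F \setminus G$.
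\end{definition}

Subspaces carry the restricted colouring, and we omit $c$ when it is clear. A $\{0, \ldots, k\}$-colouring of $\V$ gives $\sigma$-ideals $\bJ_i := \{F : i \notin c(F)\}$, for $1 \leq i \leq k$. Every $k$-tuple of $\sigma$-ideals arises in this way: give the colour $0$ to all nonempty closed sets.

\begin{definition}
The {\it $n$-type} of a coloured space is defined by
$$\tau_0(Z,c) := c(Z), \qquad \tau_{n+1}(Z,c) := \{\tau_n(Z, c^G) : G \subseteq Z \textrm{ closed}\}.$$
It belongs to the finite set $\Theta_n(\Sigma)$ of {\it formal $n$-types}, where $\Theta_0(\Sigma) := \mathcal{P}(\Sigma)$ and $\Theta_{n+1}(\Sigma) := \mathcal{P}(\Theta_n(\Sigma \times \{0,1\}))$. For formal $0$-types, put $a + a' := a \cup a'$. For formal $(n+1)$-types, put $a + a' := \{x + x' : x \in a,\ x' \in a'\}$.
\end{definition}

\begin{remark}\label{types}
The following facts are obtained by induction on $n$.
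\begin{description}
\item[$(0)$] If $Z$ is the disjoint union of two portions $Z_1$ and $Z_2$, then $\tau_n(Z) = \tau_n(Z_1) + \tau_n(Z_2)$.
\item[$(1)$] From $\tau_n(Z,c)$ one computes $c(Z)$, as well as the truth value of any prenex sentence with $n$ quantifiers over closed subsets of $Z$ and atomic formulas $G \subseteq G'$ and $\sigma \in c(G)$.
\end{description}
For $(1)$, note that after expansion by $G_1, \ldots, G_n$, the space has the colour $(\sigma, b_1, \ldots, b_n)$ iff $\sigma \in c(H)$ for some closed $H$ inside the Boolean combination of the $G_i$ given by the bits $b_i$. These combinations are countable unions of closed sets. So the $0$-type of the expansion decides all atomic formulas.
\end{remark}

\begin{definition}
A {\it cell} is a singleton or a perfect set. The {\it $n$-profile} of a cell $P$ in a coloured space is defined by induction as
$$\pr_n(P) := (e, c(P), R_0(P), \ldots, R_{n-1}(P)),$$
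where $e = 0$ if $P$ is a singleton, $e = 1$ if $P$ is perfect, and
$$R_m(P) := \{\pr_m(Q) : Q \subseteq P \textrm{ is an $m$-uniform cell, nowhere dense in } P\}.$$
A cell is {\it $n$-uniform} iff all its portions have the same $n$-profile.
\end{definition}

A {\it formal $n$-profile} is any tuple $t = (e, C, R_0, \ldots, R_{n-1})$ where $e \in \{0,1\}$, $C \subseteq \Sigma$, and each $R_m$ is a set of formal $m$-profiles. There are finitely many. We write $c(t)$ for $C$, $R_m(t)$ for $R_m$, and $t|m$ for the initial segment of $t$ which is a formal $m$-profile. We call $t$ a {\it singleton} or a {\it perfect} profile according to $e$, and we order profiles componentwise. For $b \in \{0,1\}$, $t^b$ is obtained by replacing every colour $\sigma$, throughout $t$, by $(\sigma, b)$. Types and profiles are invariant under colour preserving homeomorphisms.

\begin{remark}\label{cells}
We will use three observations.
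\begin{description}
\item[$(0)$] If $Q \subseteq P$ are cells, then $\pr_n(Q) \leq \pr_n(P)$. An $n$-uniform cell is $m$-uniform for all $m \leq n$.
\item[$(1)$] Every nonempty closed set has a portion which is an $n$-uniform cell. Take an isolated point if there is one, and otherwise a portion of minimal profile.
\item[$(2)$] If a cell $Q$ is $n$-uniform for $c^G$, then $Q \subseteq G$ or $Q \cap G = \emptyset$. Indeed, if $Q \not\subseteq G$, some portion of $Q$ has no colour $(\sigma, 1)$. For a cell with $Q \subseteq G$ (put $b = 1$) or $Q \cap G = \emptyset$ (put $b = 0$), uniformity for $c$ and for $c^G$ coincide, and profile $s$ for $c$ means profile $s^b$ for $c^G$.
\end{description}
\end{remark}

\subsection{A composition theorem}\label{seccomp}

\begin{definition}
Let $N$ be a nonempty closed subset of a space $Z$. A {\it partition around} $N$ is a partition $\bU$ of $Z \setminus N$ into portions of $Z$ such that, for each $\varepsilon > 0$, only finitely many members have diameter above $\varepsilon$. For $\bU' \subseteq \bU$, the {\it limit set} $\Lim \bU'$ consists of the points each neighbourhood of which includes infinitely many members of $\bU'$. A clopen subset $W$ of $Z$ {\it splits} $U$ iff $U$ meets both $W$ and $Z \setminus W$. It is {\it $\bU$-saturated} iff it splits no member of $\bU$. We put $\bU|W := \{U \in \bU : U \subseteq W\}$.
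\end{definition}

\begin{remark}\label{around}
A partition around $N$ always exists: take the nonempty traces on $Z$ of the maximal basic cylinders disjoint from $N$. Moreover:
\begin{description}
\item[$(0)$] $\Lim \bU'$ is a closed subset of $N$, and $\cl(\bigcup \bU') = \bigcup \bU' \cup \Lim \bU'$. In particular, $\Lim \bU = N$ if $N$ is nowhere dense in $Z$.
\item[$(1)$] A clopen set splits only finitely many members of $\bU$. Removing them leaves a saturated set with the same trace on $N$. The saturated sets form a Boolean algebra.
\item[$(2)$] A subfamily with limit set $N$ can be divided into any positive finite number of subfamilies with limit set $N$. To do so, list the basic open sets that meet $N$, each infinitely often, and for each entry give every subfamily an unused member included in it. Distribute the other members arbitrarily.
\end{description}
\end{remark}

\begin{definition}
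An {\it $n$-presentation} of a coloured space $Z$, with {\it data} $(t,S)$, is a pair $(P, \bU)$ such that:
\begin{description}
\item[$(0)$] $P \subseteq Z$ is an $n$-uniform cell of profile $t$, and $\bU$ is a partition around $P$;
\item[$(1)$] $S = \{\tau_n(U) : U \in \bU\}$;
\item[$(2)$] for each $a \in S$, the family $\bU_a := \{U \in \bU : \tau_n(U) = a\}$ has limit set $P$.
\end{description}
A {\it part} is a $\bU$-saturated set that meets $P$.
\end{definition}

We allow $Z = P$ and $S = \emptyset$. For every part $W$, the pair $(P \cap W, \bU|W)$ is an $n$-presentation of $W$ with the same data. Presentations always exist locally:

\begin{lemma}\label{local}
Let $\bU$ be a partition around $N$ in a coloured space $Z$, and $n \in \omega$. There is an open $O \subseteq Z$ meeting $N$ such that, for every $\bU$-saturated $W \subseteq O$ meeting $N$, the pair $(N \cap W, \bU|W)$ is an $n$-presentation of $W$.
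\end{lemma}

\begin{proof}
There are finitely many closed sets $\Lim \bU_a$. By successive shrinking, choose a portion $N'$ of $N$ which is included in or disjoint from each of them, and which is an $n$-uniform cell. Obtain $O$ by removing from $Z$ the set $N \setminus N'$ and the sets $\cl(\bigcup \bU_a)$ for which $\Lim \bU_a \cap N' = \emptyset$. Then $O \cap N = N'$, and $N' \subseteq \Lim \bU_a$ whenever a member of $\bU_a$ meets $O$.
\end{proof}

\begin{proposition}\label{comp}
From $n$, $\Sigma$, a formal $n$-profile $t$, and $S \subseteq \Theta_n(\Sigma)$, one can compute a formal $n$-type $\gamma_n(t,S)$ such that every $\Sigma$-coloured space having an $n$-presentation with data $(t,S)$ has $n$-type $\gamma_n(t,S)$.
\end{proposition}

\begin{proof}
We use induction on $n$, for all $\Sigma$ at once. By countable additivity, we can take $\gamma_0(t,S) := c(t) \cup \bigcup S$.

Let $t$ be a formal $(n+1)$-profile and $S \subseteq \Theta_{n+1}(\Sigma)$. Put $\Theta := \Theta_n(\Sigma \times \{0,1\})$, so that $\bigcup S \subseteq \Theta$. Call $x \in \Theta$ {\it blank} iff the set of colours computed from it contains no $(\sigma, 1)$. Thus $\tau_n(Z, c^G)$ is blank iff $G = \emptyset$. For $S' \subseteq \Theta$, call $(b, S')$ {\it admissible} iff $b = 1$, or $b = 0$ and all members of $S'$ are blank. Let $E$ be the least subset of $\Theta$ that contains:
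\begin{description}
\item[$(E0)$] $\gamma_n((t|n)^b, S')$, if $(b,S')$ is admissible, $S' \subseteq \bigcup S$, and $S'$ meets every member of $S$;
\item[$(E1)$] $x + x'$, if $x \in E$ and $x' \in \bigcup S$;
\item[$(E2)$] $x + x'$, if $x, x' \in E$ and $t$ is perfect;
\item[$(E3)$] $\gamma_n(s^b, S')$, if $(b,S')$ is admissible, $s \in R_n(t)$, and $\emptyset \neq S' \subseteq E$.
\end{description}
As $\Theta$ is finite, $E$ is computable. Put $\gamma_{n+1}(t,S) := E$.

Let $(P, \bU)$ be an $(n+1)$-presentation of $(Z,c)$ with data $(t,S)$. We will show:
\begin{description}
\item[$(0)$] If $Q \subseteq P$ is nonempty, closed, and nowhere dense in $P$, there is a partition around $Q$ in $Z$ whose members are parts.
\item[$(1)$] Let $Q \subseteq Z$ be an $n$-uniform cell of profile $s$, $\bV$ a partition around $Q$, and $(b,S')$ admissible. Suppose each $V \in \bV$ is assigned some $x_V \in S' \cap \tau_{n+1}(V)$, and $\Lim\{V : x_V = x\} = Q$ for all $x \in S'$. Then $\gamma_n(s^b, S') \in \tau_{n+1}(Z)$.
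\item[$(2)$] $E \subseteq \tau_{n+1}(Z)$.
\item[$(3)$] $\tau_{n+1}(Z) \subseteq E$.
\end{description}

\noindent{\it Proof of $(0)$.}
For $U \in \bU$, choose $p_U \in P \setminus Q$ whose distance to $U$ is at most twice that of $P$. Let $r : Z \to P$ be the identity on $P$ and have the constant value $p_U$ on $U$. By compactness, only finitely many members of $\bU$ are at distance at least $\varepsilon$ from $P$. So, for each $\varepsilon > 0$, only finitely many members contain a point that $r$ moves by more than $\varepsilon$. Hence $r$ is continuous. Take a partition $\{P_j\}$ around $Q$ in the space $P$. The sets $r^{-1}(P_j)$ are parts and they partition $Z \setminus Q$. For all but finitely many $j$, the diameter of $r^{-1}(P_j)$ exceeds that of $P_j$ by at most $2\varepsilon$. So they form a partition around $Q$.

\medskip\noindent{\it Proof of $(1)$.}
Choose closed sets $G_V \subseteq V$ with $\tau_n(V, c^{G_V}) = x_V$. If $b = 1$, put $G := Q \cup \bigcup_V G_V$. Its complement $\bigcup_V (V \setminus G_V)$ is open. If $b = 0$, all $G_V$ are empty, and we put $G := \emptyset$. In both cases $(Q, \bV)$ is an $n$-presentation of $(Z, c^G)$ with data $(s^b, S')$, and the induction hypothesis applies.

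\medskip\noindent{\it Proof of $(2)$.}
Let $E^*$ be the intersection of the $(n+1)$-types of all spaces having an $(n+1)$-presentation with data $(t,S)$. It suffices to show that $E^*$ is closed under the four rules. As $Z$ is an arbitrary such space, we need only check that each rule, applied to members of $E^*$, produces a member of $\tau_{n+1}(Z)$. Note that $E^* \subseteq \tau_{n+1}(W)$ for every part $W$.

For $(E0)$, divide each $\bU_a$, $a \in S$, into subfamilies with limit set $P$, indexed by $a \cap S'$. Then apply $(1)$ to $P$ and $\bU$.

For $(E1)$, choose $U \in \bU$ with $x' \in \tau_{n+1}(U)$. The set $Z \setminus U$ is a part, so Remark~\ref{types}~$(0)$ applies.

For $(E2)$, write $Z$ as the disjoint union of two parts, which is possible as $P$ is perfect.

For $(E3)$, choose an $n$-uniform cell $Q$ of profile $s$, nowhere dense in $P$. The partition given by $(0)$ has limit set $Q$. Divide it into subfamilies with limit set $Q$, indexed by $S'$, and apply $(1)$.

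\medskip\noindent{\it Proof of $(3)$.}
Let $G \subseteq Z$ be closed. Call a part $W$ {\it good} iff $\tau_n(W, c^G) \in E$. We must show that $Z$ is good. A $\bU$-saturated set disjoint from $P$ is a finite union of members of $\bU$, and two disjoint parts exist only if $t$ is perfect. So $(E1)$ and $(E2)$ give:
\begin{description}
\item[$(3.0)$] A part is good if it is a finite disjoint union of good parts and of $\bU$-saturated sets disjoint from $P$.
\end{description}
Let $N$ be the set of points of $P$ each neighbourhood of which includes a part that is not good. Then $N$ is closed. If a part $W$ misses $N$, then $W \cap P$ is covered by finitely many $\bU$-saturated subsets of $W$ which include only good parts. Making them disjoint and using $(3.0)$, we get:
\begin{description}
\item[$(3.1)$] Every part disjoint from $N$ is good.
\end{description}
So it suffices to refute $N \neq \emptyset$. Replacing $Z$ by a part, we may suppose that one of two cases holds.

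Case~1: $N = P$. Then put $\bV := \bU$.

Case~2: $N$ is nonempty and nowhere dense in $P$. Then let $\bV$ be a partition around $N$ given by $(0)$. Its members are good, by $(3.1)$.

Apply Lemma~\ref{local} to $(Z, c^G)$, $N$, and $\bV$, and let $O$ be the open set obtained. We show that every part $W \subseteq O$ is good, which contradicts $O \cap N \neq \emptyset$. By $(3.1)$, we may suppose that $W$ meets $N$. Remove from $W$ the finitely many members of $\bV$ that it splits. What remains is a $\bV$-saturated part $W'$. So $(N \cap W', \bV|W')$ is an $n$-presentation of $(W', c^G)$. By Remark~\ref{cells}~$(2)$, its data have the form $(s^b, S')$, where $s$ is the profile of $N \cap W'$ for $c$.

The pair $(b, S')$ is admissible. Indeed, if $x \in S'$ is not blank, all members of $\bV|W'$ of type $x$ meet the closed set $G$. Their limit set $N \cap W'$ is then included in $G$, so $b = 1$.

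In Case~1, $s = t|n$, $S' \subseteq \bigcup S$, and $S'$ meets each $a \in S$, since $W'$ includes a member of $\bU_a$. In Case~2, $s \in R_n(t)$ and $\emptyset \neq S' \subseteq E$. By the induction hypothesis and $(E0)$ or $(E3)$, $W'$ is good. Finally, $W \setminus W'$ is $\bU$-saturated and disjoint from $N$. So $W$ is good, by $(3.1)$ and $(3.0)$.
\end{proof}

\subsection{A partition of the valuations}\label{secpart}

We will have to build a colouring which contains given profiles, and in which all other perfect sets look alike. The present section provides the frame for it. Colourings play no role here.

\begin{definition}
Let $\mathbf{A}$ be a family of disjoint closed subsets of $\V$. A perfect set is {\it spread} iff none of its portions is included in a member of $\mathbf{A}$.
\end{definition}

\begin{remark}\label{transversal}
A spread set $Q$ has a countable dense subset that meets each member of $\mathbf{A}$ at most once. Indeed, every member is nowhere dense in $Q$. So we can run through the portions of $Q$ and choose in each a new point outside the finitely many members already met.
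\end{remark}

\begin{proposition}\label{partition}
Let $\Lambda$ be a finite set of labels, each declared to be a singleton label or a perfect label, with at least one singleton label. There is a partition $\mathbf{A}$ of $\V$ into nowhere dense cells, each carrying a label of its own kind, such that every spread set includes a member with each label.
\end{proposition}

The difficulty is that, in a recursion of length $\fc$, the members already chosen might fill a spread set before its turn comes. Three lemmas let us prevent this. The first is a form of a classical construction of Hurewicz (see \cite[Section~21]{Kec95}).

\begin{lemma}\label{avoid}
Let $\Omega$ be a Polish space, $\pi : \Omega \to 2^\omega$ continuous, and $B \subseteq \Omega$ a crowded set on which $\pi$ is injective. Let $\mathbf{C}$ be a family of fewer than $\fd$ closed sets, each having finite intersection with $B$. Then $\cl(B) \setminus \bigcup \mathbf{C}$ includes a copy of $2^\omega$ on which $\pi$ is injective.
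\end{lemma}

\begin{proof}
Fix a complete metric. For $u \in \omega^{<\omega}$, we choose $x_u \in B$ and an open $O_u \ni x_u$ of diameter at most $2^{-|u|}$ such that:
\begin{itemize}
\item $\cl(O_{uk}) \subseteq O_u$ for all $k \in \omega$;
\item each neighbourhood of $x_u$ includes all but finitely many $O_{uk}$;
\item the sets $\pi(O_{uk})$ are pairwise disjoint and do not contain $\pi(x_u)$.
\end{itemize}
For this, take distinct points $x_{uk} \neq x_u$ of $B \cap O_u$ that converge to $x_u$, and small enough neighbourhoods of them. All the points $x_u$ are distinct. The map $g : \omega^\omega \to \cl(B)$ given by $g(z) := \lim_n x_{z|n}$ is continuous, and $\pi \circ g$ is injective.

Let $C \in \mathbf{C}$. For all $u$ beyond a certain length, $x_u \notin C$, so only finitely many $O_{uk}$ meet $C$. Hence $g^{-1}(C)$ is covered by the sets of branches of countably many finitely branching trees. So some $f_C \in \omega^\omega$ eventually dominates all its elements. As $|\mathbf{C}| < \fd$, there is $h \in \omega^\omega$ which no $f_C$ eventually dominates. The image under $g$ of $\prod_n \{h(n), h(n)+1\}$ is as required.
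\end{proof}

\begin{notation}
For $X \subseteq \V$, put $\delta(X) := \{\delta(v,w) : v, w \in X,\ v \neq w\}$. Note that $\delta(\cl(X)) = \delta(X)$, and that $\delta(X)$ is infinite if $X$ is.
\end{notation}

\begin{lemma}\label{levels}
There are infinite sets $L(\xi, y) \subseteq \omega$, for $\xi < \fd$ and $y \in 2^\omega$, such that:
\begin{description}
\item[$(0)$] $L(\xi, y) \cap L(\xi, y')$ is finite if $y \neq y'$;
\item[$(1)$] $\{y : m \in L(\xi, y)\}$ is clopen, for all $\xi$ and $m$;
\item[$(2)$] for each countable crowded $B \subseteq \V$ there is $\xi$ such that, for all $y$, some crowded $B_y \subseteq B$ satisfies $\delta(B_y) \subseteq L(\xi, y)$.
\end{description}
\end{lemma}

\begin{proof}
Let $\{f_\xi : \xi < \fd\}$ be a dominating family with $f_\xi(m) > m$ for all $m$. Put $a^\xi_0 := 0$ and $a^\xi_{j+1} := f_\xi(a^\xi_j)$. List the finite binary strings without repetition as $u_0, u_1, \ldots$ Let $L(\xi, y)$ be the union of the intervals $[a^\xi_j, a^\xi_{j+1})$ for which $u_j$ is an initial segment of $y$. Then $(0)$ and $(1)$ are clear.

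For $(2)$, note that for each $v \in B$ the set $L_v := \{\delta(v,w) : w \in B \setminus \{v\}\}$ is infinite. Choose $\xi$ such that, for each $v \in B$, we have $f_\xi(m) > \min\{l \in L_v : l \geq m\}$ for all large $m$. Each $L_v$ then meets all but finitely many of the intervals, so $L_v \cap L(\xi, y)$ is infinite for all $y$.

Fix $y$. Let $B' \subseteq B$ be finite with $\delta(B') \subseteq L(\xi, y)$, and let $v \in B'$. Choose $w \in B$ with $\delta(v,w)$ in $L(\xi, y)$ and above all of $\delta(B')$. Then $\delta(B' \cup \{w\}) = \delta(B') \cup \{\delta(v,w)\}$. Start from one point and repeat this step so that every point obtained plays the role of $v$ infinitely often. The union is a crowded set $B_y$ as required.
\end{proof}

\begin{definition}
A perfect set $P$ is {\it $(\xi,y)$-pure} iff $\delta(P) \subseteq L(\xi,y)$. For $X \subseteq \V$, we put
$$Y_\xi(X) := \{y \in 2^\omega : X \textrm{ includes a $(\xi,y)$-pure perfect set}\}.$$
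\end{definition}

Purity passes to perfect subsets. By Lemma~\ref{levels}~$(0)$, a $(\xi,y)$-pure set $P$ satisfies $Y_\xi(P) = \{y\}$. It is nowhere dense in $\V$, because $L(\xi,y)$ has infinite complement.

\begin{lemma}\label{dichotomy}
Let $X$ be obtained from a closed set $Q \subseteq \V$ by removing fewer than $\fd$ closed sets. Then $Y_\xi(X)$ is countable or of size $\fc$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of pairs $(y,P)$ such that $P \subseteq Q$ is perfect and $(\xi,y)$-pure. In the space of compact subsets of $Q$, with the Vietoris topology, the perfect sets form a $G_\delta$ set \cite[Section~4.F]{Kec95}, and $m \in \delta(P)$ is a clopen condition. By Lemma~\ref{levels}~$(1)$, purity is a closed condition on $(y,P)$. So $\Omega$ is Polish. For each removed set $C$, the pairs with $P \cap C \neq \emptyset$ form a closed subset of $\Omega$.

Suppose $Y_\xi(X)$ is uncountable. For each of its elements $y$, choose one pair $(y,P) \in \Omega$ with $P \subseteq X$. These pairs form an uncountable subset of $\Omega$, which therefore has a crowded subset $B$. The set $B$ misses all the closed sets just described. Apply Lemma~\ref{avoid} with $\pi(y,P) := y$.
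\end{proof}

We can now prove {\bf Proposition~\ref{partition}}.

\begin{proof}
List in order type $\fc$ all pairs $(Q, \ell)$ with $Q$ perfect and $\ell \in \Lambda$. At each stage we add at most one member, disjoint from the earlier ones. Each perfect member $A$ receives an {\it address} $(\xi_A, y_A)$ in such a way that:
\begin{description}
\item[$(0)$] $A$ is $(\xi_A, y_A)$-pure, and distinct members have distinct addresses;
\item[$(1)$] $Y_\eta(A)$ is countable for all $\eta \leq \xi_A$.
\end{description}

Consider the stage of $(Q, \ell)$. There are fewer than $\fc$ earlier members. If $Q$ is not spread with respect to them, do nothing. Otherwise, let $B \subseteq Q$ be given by Remark~\ref{transversal}. Define a decreasing sequence of sets $X_\xi$, $\xi < \fd$, by
$$X_\xi := Q \setminus \bigcup \{A : A \textrm{ is an earlier perfect member},\ \xi_A < \xi,\ y_A \in Y_{\xi_A}(X_{\xi_A})\}.$$
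If $Y_\eta(X_\eta)$ is countable for all $\eta < \xi$, then, by $(0)$, at most $|\xi| \cdot \aleph_0 < \fd$ members are removed to form $X_\xi$.

{\it Some $Y_\xi(X_\xi)$ is uncountable.} Suppose not, and let $\xi$ be given for $B$ by Lemma~\ref{levels}~$(2)$. For each $y$, apply Lemma~\ref{avoid} to the identity of $\V$, the set $B_y$, and the members removed to form $X_\xi$. It gives a perfect subset of $\cl(B_y) \cap X_\xi$, which is $(\xi,y)$-pure. So $Y_\xi(X_\xi) = 2^\omega$, a contradiction.

Let $\xi$ be least such that $Y_\xi(X_\xi)$ is uncountable. By Lemma~\ref{dichotomy}, this set has size $\fc$. By $(1)$, we can choose in it a $y$ that lies outside $Y_\xi(A)$ for all earlier perfect members $A$ with $\xi_A \geq \xi$. In particular, $(\xi,y)$ is not yet an address. Let $P \subseteq X_\xi$ be perfect and $(\xi,y)$-pure.

{\it Every earlier member $A$ has countable intersection with $P$.} Otherwise $A \cap P$ includes a perfect set $P'$. If $\xi_A \geq \xi$, then $P'$ shows that $y \in Y_\xi(A)$, against the choice of $y$. If $\xi_A < \xi$, then $P'$ is a $(\xi_A, y_A)$-pure subset of $X_{\xi_A}$. So $y_A \in Y_{\xi_A}(X_{\xi_A})$ and $A$ is disjoint from $X_\xi$, which is again impossible.

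Thus the earlier members cover fewer than $\fc$ points of $P$. Among $\fc$ disjoint perfect subsets of $P$, one misses them all. If $\ell$ is a singleton label, add one of its points as a member with label $\ell$. If $\ell$ is a perfect label, add the set itself, with label $\ell$ and address $(\xi,y)$. Then $(0)$ is preserved. So is $(1)$, because $Y_\xi(P) = \{y\}$ and $Y_\eta(P) \subseteq Y_\eta(X_\eta)$ for $\eta < \xi$.

After all stages, add each uncovered point as a member with some singleton label. A set that is spread at the end was spread at each of its stages, so it includes a member with each label.
\end{proof}

\subsection{The profiles that occur}\label{secprof}

\begin{definition}
For $C \subseteq \Sigma$ and a set $\Lambda$ of formal $n$-profiles, $\rho(C, \Lambda)$ is the formal $n$-profile $t = (1, C, R_0, \ldots, R_{n-1})$ defined by induction on $m$ through
$$R_m := \{t|m\} \cup \{s|m : s \in \Lambda\} \cup \bigcup_{s \in \Lambda} R_m(s).$$
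We denote by $\mathbf{P}_n(\Sigma)$ the least set of formal $n$-profiles that contains:
\begin{description}
\item[$(P0)$] $(0, C, \emptyset, \ldots, \emptyset)$, if $\emptyset \neq C \subseteq \Sigma$;
\item[$(P1)$] $\rho(C, \Lambda)$, if $\Lambda \subseteq \mathbf{P}_n(\Sigma)$ contains a singleton profile and $c(s) \subseteq C \subseteq \Sigma$ for all $s \in \Lambda$;
\item[$(P2)$] $(1, C, R_0, \ldots, R_{n-1})$, if $(1, C', R_0, \ldots, R_{n-1}) \in \mathbf{P}_n(\Sigma)$ and $C' \subseteq C \subseteq \Sigma$.
\end{description}
\end{definition}

This finite set is computable from $n$ and $\Sigma$.

\begin{proposition}\label{profiles}
$\mathbf{P}_n(\Sigma)$ is the set of $n$-profiles of $n$-uniform $\Sigma$-coloured cells.
\end{proposition}

We need a fusion lemma first.

\begin{lemma}\label{thin}
Every $n$-uniform perfect set $P$ includes an $n$-uniform perfect set $Q$, nowhere dense in $P$, such that $R_m(Q) = R_m(P)$ for all $m < n$.
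\end{lemma}

\begin{proof}
By uniformity, each portion $O$ of $P$ includes a closed nowhere dense set $w(O)$ which includes, for all $m < n$ and $s \in R_m(P)$, an $m$-uniform cell of profile $s$. We build closed nowhere dense sets $H_0 \subseteq H_1 \subseteq \cdots$ and portions $O_0 \supseteq O_1 \supseteq \cdots$ of $P$, with $H_j \subseteq O_j$. Put $H_0 := \emptyset$ and $O_0 := P$.

At stage $j$, divide $O_j$ into finitely many portions $O$ of diameter at most $2^{-j}$. In each, choose distinct points $x_O$ and $y_O$ outside $H_j \cup w(O)$. Obtain $H_{j+1}$ by adding to $H_j$ all the sets $w(O) \cup \{x_O\}$. Choose a portion $O_{j+1}$ of $O_j$ that includes $H_{j+1}$ and contains no $y_O$.

Let $K := \bigcap_j O_j$. It includes all the $H_j$. The points $y_O$ show that $K$ is nowhere dense in $P$. The points $x_O$ show that each $H_j$ is nowhere dense in $K$ and that $\bigcup_j H_j$ is dense in $K$. Hence $K$ is perfect. Each portion $Q$ of $K$ includes some $w(O)$ as a nowhere dense subset, so $R_m(Q) = R_m(P)$ for all $m < n$. Take an $n$-uniform such portion.
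\end{proof}

We turn to the proof of {\bf Proposition~\ref{profiles}}.

\begin{proof}
Direction: ``$\supseteq$''.

Let $t$ be the profile of an $n$-uniform cell $P$. We use induction along the finite order $\leq$. Singletons are covered by $(P0)$, so let $P$ be perfect, and take $Q$ from Lemma~\ref{thin}. If $\pr_n(Q) \neq t$, the induction hypothesis and $(P2)$ apply.

Suppose $\pr_n(Q) = t$. Let $\Lambda$ be the set of profiles, other than $t$, of $n$-uniform cells nowhere dense in $P$. It contains a singleton profile. Its members are strictly below $t$, so they are in $\mathbf{P}_n(\Sigma)$. Every $m$-uniform cell has an $n$-uniform portion, with the same $m$-profile. So $R_m(t) = \{t|m\} \cup \{s|m : s \in \Lambda\}$ for $m < n$. Also $R_m(s) \subseteq R_m(t)$ for $s \in \Lambda$. Therefore $t = \rho(c(t), \Lambda)$, and $(P1)$ applies.

\medskip
Direction: ``$\subseteq$''.

We show that the profiles of uniform cells are closed under the three rules. This is clear for $(P0)$.

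For $(P2)$, let $(P, c')$ be $n$-uniform with the given profile. Put $c(F) := C$ if $F$ includes a portion of $P$, and $c(F) := c'(F)$ otherwise. By Baire's theorem this is a colouring. It agrees with $c'$ on nowhere dense sets, so every portion of $P$ has the required profile.

For $(P1)$, put $t := \rho(C, \Lambda)$. Apply Proposition~\ref{partition} with $\Lambda$ as the set of labels. Give each member $A$ with label $s$ a colouring $c_A$ that makes it $n$-uniform of profile $s$. For closed $F \subseteq \V$, put
$$c(F) := \begin{cases} C & \textrm{if $F$ includes a spread set,}\\ \bigcup_{A \in \mathbf{A}} c_A(F \cap A) & \textrm{otherwise.}\end{cases}$$
All values are subsets of $C$, and portions of spread sets are spread. So $c$ is a colouring, again by Baire's theorem. It agrees with $c_A$ on $A$.

We show, by induction on $m \leq n$, that every spread set has $m$-profile $t|m$, and hence is $m$-uniform. As $\V$ is spread, this will finish the proof. The case $m = 0$ is clear. Assume the claim for some $m < n$, and let $Q$ be spread. We must show $R_m(Q) = R_m(t)$.

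For each $s \in \Lambda$, $Q$ includes a member with label $s$, and this member is nowhere dense in $Q$. So $s|m \in R_m(Q)$ and $R_m(s) \subseteq R_m(Q)$. Next, take $B \subseteq Q$ as in Remark~\ref{transversal}. By Sierpi\'nski's theorem, all countable crowded metric spaces are homeomorphic. So $B$ is homeomorphic to $\mathbb{Q} \times \mathbb{Q}$, and has a crowded nowhere dense subset. The closure of that subset is spread and nowhere dense in $Q$. So $t|m \in R_m(Q)$.

Conversely, let $K \subseteq Q$ be an $m$-uniform cell. If $K$ is spread, its profile is $t|m$. Otherwise, a portion $K'$ of $K$ lies in a member $A$, say with label $s$. If $K'$ is nowhere dense in $A$, its $m$-profile is in $R_m(s)$. If not, $K'$ and $A$ have a common portion, and its $m$-profile is $s|m$. In all cases, $\pr_m(K) \in R_m(t)$.
\end{proof}

\subsection{The decision procedure}\label{secproof}

\begin{definition}
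We denote by $\mathbf{T}_n(\Sigma)$ the least subset of $\Theta_n(\Sigma)$ that is closed under $+$ and contains $\gamma_n(t,S)$ whenever $t \in \mathbf{P}_n(\Sigma)$ and $S \subseteq \mathbf{T}_n(\Sigma)$, including $S = \emptyset$.
\end{definition}

\begin{lemma}\label{alltypes}
$\mathbf{T}_n(\Sigma)$ is the set of $n$-types of $\Sigma$-coloured spaces.
\end{lemma}

\begin{proof}
Direction: ``$\subseteq$''.

Disjoint unions realize sums. Let $t \in \mathbf{P}_n(\Sigma)$ and let $S$ be a set of $n$-types of spaces. By Proposition~\ref{profiles}, there is an $n$-uniform cell $P$ of profile $t$, which we may place as a nowhere dense subset of $\V$. If $S = \emptyset$, take $Z := P$. Otherwise, divide a partition around $P$ in $\V$ into subfamilies with limit set $P$, indexed by $S$. Inside each member with index $a$, place a copy of a space of type $a$. Let $Z$ be the union of $P$ and these copies. It is closed. Give each closed $F \subseteq Z$ the colours of its traces on $P$ and on the copies. Then $Z$ has an $n$-presentation with data $(t,S)$, so its type is $\gamma_n(t,S)$.

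\medskip
Direction: ``$\supseteq$''.

Call a portion of a coloured space $Z$ {\it good} iff its $n$-type is in $\mathbf{T}_n(\Sigma)$. Let $N$ be the closed set of points each neighbourhood of which includes a portion that is not good. By compactness and closure under $+$, every portion disjoint from $N$ is good.

Suppose $N \neq \emptyset$. Take a partition $\bU$ around $N$, and $O$ from Lemma~\ref{local}. The members of $\bU$ are good. So, by Propositions~\ref{comp} and \ref{profiles}, every $\bU$-saturated subset of $O$ that meets $N$ is good. Any portion of $Z$ inside $O$ that meets $N$ is the disjoint union of such a set and a clopen set missing $N$, so it is good too. This contradicts $O \cap N \neq \emptyset$. Hence $N = \emptyset$, and $Z$ is good.
\end{proof}

We come to the proofs of {\bf Propositions~\ref{main} and \ref{cor}}.

\begin{proof}
By Remark~\ref{translation}, translate the given condition into a sentence $\psi$ about closed sets, reading $F \in \bJ_i$ as $i \notin c(F)$. A space is homeomorphic to $\V$ iff it has no isolated point, that is, iff no atom of its lattice of closed sets has a complement. Let $\chi$ be the sentence that says so. The condition holds for all $k$-tuples of DC relations iff $\chi \rightarrow \psi$ holds in all $\{0, \ldots, k\}$-coloured spaces. Put this sentence in prenex form, say with $n$ quantifiers. Compute the finite set $\mathbf{T}_n(\{0, \ldots, k\})$, and evaluate the sentence on each of its members by Remark~\ref{types}~$(1)$. By Lemma~\ref{alltypes}, this proves Proposition~\ref{main}.

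Let $\theta$ be the elementary condition that singles out the pivotal relations among the DC relations (or the DP or UC ones). For $(0)$ and $(2)$ of Proposition~\ref{cor}, test $\theta \rightarrow \varphi$ and $\theta \leftrightarrow \varphi$. For $(1)$, note that the discriminative consequences of $\Gamma$ form the empty set if $\Gamma \nc \false$, and $\Co{\Gamma}$ otherwise. So $\varphi$ can be rewritten as a condition on the underlying pivotal relation.
\end{proof}

All of this is proved in ZFC. In particular, the validity of an elementary condition for pivotal relations never depends on the continuum hypothesis.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence of normal characterizations}\label{secnormal}

\subsection{Definition}

We recall the definition of \cite{BN05}, with $|\F| = \aleph_0$.

\begin{definition}
A {\it normal characterization} of a family $\R$ of relations is a pair $\langle \lambda, \Phi \rangle$, with $\lambda \leq \aleph_0$ and $\Phi \subseteq \mathcal{P}(\F)^\lambda \times \mathcal{P}(\F)^\lambda$, such that a relation $\nc$ is in $\R$ iff
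$$\big((\Gamma_i)_{i < \lambda}, (\Co{\Gamma_i})_{i < \lambda}\big) \in \Phi \quad\textrm{for all } (\Gamma_i)_{i < \lambda}.$$
We say that $\nc$ {\it adheres} to $\R$ iff, for any countably many sets of premisses, some member of $\R$ draws from each of them the same conclusions as $\nc$.
\end{definition}

\begin{remark}\label{adhere}
A family $\R$ has a normal characterization iff it contains all relations that adhere to it. Indeed, an adhering relation satisfies every normal condition true throughout $\R$. Conversely, take $\lambda = \aleph_0$ and let $\Phi$ consist of the pairs of sequences produced by members of $\R$.

Now let $\R$ be a family of pivotal relations, and $\bI$ the set of their pivots. Each instance of $(C0)$--$(C3)$ involves at most three sets of premisses, so every adhering relation is DC. By Lemma~\ref{ideals}, the relation of a $\sigma$-ideal $\bJ$ adheres to $\R$ iff, for each countable $\mathbf{F} \subseteq \bD$, there is $I \in \bI$ such that
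$$F \in \bJ \quad\textrm{iff}\quad F \cap I = \emptyset, \qquad\textrm{for all } F \in \mathbf{F}.$$
\end{remark}

\subsection{A decidable criterion}

\begin{definition}
A set $I \subseteq \V$ is {\it resolvable} iff there is no nonempty closed set in which both $I$ and $\V \setminus I$ are dense.
\end{definition}

By a classical theorem of Hausdorff, the resolvable sets are those which are both $F_\sigma$ and $G_\delta$ \cite[\S 34]{Kur66}.

\begin{proposition}\label{normal}
Let $\R$ be the family of pivotal relations that satisfy an elementary condition $\varphi$, and $\bI$ the set of their pivots. Then $\R$ has a normal characterization iff both of the following hold:
\begin{description}
\item[$(N0)$] every $I \in \bI$ is resolvable;
\item[$(N1)$] if $J$ is resolvable, and for each countable $B \subseteq J$ there is $I \in \bI$ with $B \subseteq I \subseteq J$, then $J \in \bI$.
\end{description}
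Moreover, whether this is so can be decided from $\varphi$.
\end{proposition}

For example, the family of all pivotal relations fails $(N0)$, which gives back the impossibility result of \cite{BN05} for countably many atoms. Every elementary family with even one non-resolvable pivot fails it too. The DP family satisfies both conditions. So does the UC family, for which \cite{BN05} gives only semi-syntactic conditions. The family whose pivots omit exactly one valuation satisfies $(N0)$, but fails $(N1)$ with $J = \V$.

We need two published results and a standard consequence of the first.

\begin{lemma}\label{cited}
From \cite{KR53} and \cite{Rab69}, respectively.
\begin{description}
\item[$(0)$] Every homeomorphism between closed nowhere dense subsets of the Cantor space extends to a homeomorphism of the whole space.
\item[$(1)$] The first-order theory of the lattice of $F_\sigma$ subsets of the Cantor space, with a predicate for the closed sets, is decidable.
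\end{description}
\end{lemma}

\begin{lemma}\label{absorb}
Let $P$ be perfect, let $X \subseteq P$ have empty interior in $P$, and let $K_0, K_1, \ldots$ be disjoint closed nowhere dense subsets of $P$. Suppose each $K_j$ embeds in $X \cap O$, for every portion $O$ of $P$. Then some homeomorphism of $P$ maps all the $K_j$ into $X$.
\end{lemma}

\begin{proof}
Let $h_0$ be the identity. Given $h_j$, choose a finite partition $\Pi_j$ of $P$ into portions, refining the earlier ones, with two properties. First, $O$ and $h_j^{-1}(O)$ have diameter at most $2^{-j}$ for all $O \in \Pi_j$. Second, no $O \in \Pi_j$ meets both $h_j(K_j)$ and $h_j(\bigcup_{i<j} K_i)$. If $O \in \Pi_j$ meets $h_j(K_j)$, embed $O \cap h_j(K_j)$ in $X \cap O$. The image is closed and nowhere dense, so the embedding extends to a homeomorphism of $O$, by Lemma~\ref{cited}~$(0)$. Let $g_j$ consist of these homeomorphisms and of the identity elsewhere, and put $h_{j+1} := g_j \circ h_j$.

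For $i \geq j$ and $O \in \Pi_j$, we have $h_i^{-1}(O) = h_j^{-1}(O)$. So the $h_i$ and their inverses converge uniformly, and the limit is a homeomorphism. It agrees with $h_{j+1}$ on $K_j$.
\end{proof}

We now prove {\bf Proposition~\ref{normal}}.

\begin{proof}
Direction: ``$\rightarrow$''.

Suppose $\R$ contains all adhering relations.

\medskip\noindent{\it Proof of $(N1)$.}
Let $J$ be as in $(N1)$, and $\mathbf{F} \subseteq \bD$ countable. Form $B$ by choosing a point in each nonempty $F \cap J$, $F \in \mathbf{F}$. Any $I$ with $B \subseteq I \subseteq J$ meets the same members of $\mathbf{F}$ as $J$. So the relation with pivot $J$ adheres to $\R$, and $J \in \bI$.

\medskip\noindent{\it Proof of $(N0)$.}
Suppose that $I \in \bI$ and that both $I$ and its complement are dense in a nonempty closed set $N$. Then $N$ is perfect. Passing to a portion, we may suppose that one of two cases holds.

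Case~1: $N \setminus I$ includes no perfect set.

Case~2: every portion of $N$ includes a perfect set disjoint from $I$.

Let $n$ be the number of quantifiers in a prenex translation of $\varphi$, and colour $\V$ according to the $\sigma$-ideal of $I$. By Lemma~\ref{local}, some clopen $W$ has an $n$-presentation $(P, \bU)$ in which $P$ is a portion of $N$. For a homeomorphism $h$ of $P$, put
$$I_h := (I \setminus P) \cup h^{-1}(I \cap P).$$
For the colouring given by $I_h$, the pair $(P, \bU)$ is still an $n$-presentation of $W$, with the same data. By Proposition~\ref{comp} and Remark~\ref{types}, $I_h \in \bI$.

Call a closed subset of $P$ {\it small} iff it is countable (in Case~1) or nowhere dense in $P$ (in Case~2). A closed subset of $P$ that is not small meets every $I_h$. Put
$$\bJ := \{F \in \bD : F \cap (I \setminus P) = \emptyset \textrm{ and } F \cap P \textrm{ is small}\}.$$
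This is a $\sigma$-ideal. Its relation is not pivotal, since $\bJ$ contains all singletons in $P$ but not $P$.

Yet this relation adheres to $\R$. Let $\mathbf{F} \subseteq \bD$ be countable, and let $K$ be the union of those sets $F \cap P$, $F \in \mathbf{F}$, which are small. In Case~1, $K$ is a countable union of singletons. In Case~2, it is a countable disjoint union of closed nowhere dense subsets of $P$, because a difference of closed sets is a countable disjoint union of closed sets. In both cases, Lemma~\ref{absorb} with $X := P \setminus I$ gives $h$ such that $K \cap I_h = \emptyset$. Then, for $F \in \mathbf{F}$, we have $F \in \bJ$ iff $F \cap I_h = \emptyset$. So $\R$ contains a relation that is not pivotal, which is impossible.

\medskip
Direction: ``$\leftarrow$''.

Suppose $(N0)$ and $(N1)$ hold. Let $\bJ$ be the $\sigma$-ideal of an adhering relation, and put $J := \{v : \{v\} \notin \bJ\}$. Call a nonempty closed set {\it solid} iff none of its portions is in $\bJ$. We first show:
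\begin{description}
\item[$(0)$] If $K$ is solid, then $K \setminus J$ is not dense in $K$.
\end{description}
Otherwise, apply Remark~\ref{adhere} to the portions of $K$ and to the singletons from a countable dense subset of $K \setminus J$. We get $I \in \bI$ such that $I$ and its complement are both dense in $K$, against $(N0)$.

Let $F \in \bD \setminus \bJ$. Remove from $F$ its countably many portions that lie in $\bJ$. As $\bJ$ is a $\sigma$-ideal, what remains is solid. So $F$ meets $J$, by $(0)$. Conversely, no member of $\bJ$ meets $J$. Thus the relation is pivotal, with pivot $J$.

A nonempty closed set in which $J$ is dense is solid. So $J$ is resolvable, by $(0)$, and $\V \setminus J$ is a countable union of closed sets. Given a countable $B \subseteq J$, apply Remark~\ref{adhere} to these closed sets and to the singletons from $B$. We get $I \in \bI$ with $B \subseteq I \subseteq J$. By $(N1)$, $J \in \bI$.

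\medskip\noindent{\it Proof of decidability.}
Resolvability of the pivot is elementary, so $(N0)$ is decidable by Proposition~\ref{cor}. Suppose it holds. Then the sets $I$, $J$, and $B$ in $(N1)$ are all $F_\sigma$. Among $F_\sigma$ sets, the countable ones are those without a perfect subset. Membership in $\bI$ is expressed by the translation of $\varphi$, reading $F \in \bJ$ as $F \cap I = \emptyset$. So $(N1)$ is decidable by Lemma~\ref{cited}~$(1)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Undecidable variants}\label{secundec}

Elementary conditions make sense for any family of relations and in any of the frameworks of \cite{BN05}. We show that three natural changes destroy decidability. The set of atoms is still countably infinite.

By a {\it preferential} relation we mean one defined by a smooth strict partial order on states labelled by valuations, in the style of \cite{KLM90}: $\Gamma \nc \alpha$ iff $\alpha$ holds in the minimal states among those satisfying $\Gamma$. In the framework of $\mathcal{FOUR}$, a valuation gives each atom a subset of $\{0,1\}$, and in that of $J_3$ a nonempty one. The atom $p$ is satisfied iff its value contains $1$, and $\neg p$ iff its value contains $0$. Compound formulas are evaluated by the usual clauses for $\wedge$ and $\vee$, the De Morgan laws, and double negation.

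\begin{proposition}\label{undec}
It is undecidable whether an elementary condition holds:
\begin{description}
\item[$(0)$] for all relations satisfying $(C0)$--$(C2)$, in the classical framework;
\item[$(1)$] for all preferential relations, in the classical framework;
\item[$(2)$] for all pivotal relations, in the framework of $\mathcal{FOUR}$, or in that of $J_3$.
\end{description}
\end{proposition}

\begin{proof}
The theory of finite bipartite graphs is hereditarily undecidable: no subset of it that contains the logically valid sentences is decidable (see \cite{Nie96}). So it suffices, in each case, to define every such graph in some member of the family, by fixed formulas with parameters. Let the graph have sides $V_0$ and $V_1$.

For $(0)$ and $(1)$, take the vertices to be distinct valuations. The parameters $T(V_0)$ and $T(V_1)$ then define the two sides. For $(0)$, let $\Co{\Gamma}$ be the theory of the union of all edges $\{v,w\} \subseteq M_\Gamma$. This relation satisfies $(C0)$--$(C2)$, and $\{v,w\}$ is an edge iff $\false \notin \Co{T(\{v,w\})}$. For $(1)$, take the vertices as states, and put $v \in V_0$ below $w \in V_1$ iff they are adjacent. Then $v \in V_0$ and $w \in V_1$ are adjacent iff $\Co{T(\{v,w\})} = T(\{v\})$.

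For $(2)$, we use only $\vdash$. The definable sets of valuations form a lattice under union and intersection. They are upward closed for pointwise inclusion, and the set ${\uparrow}v$ of valuations above $v$ is defined by the literals that $v$ satisfies. Give each vertex $a$ its own atom $p_a$. Let $v_a$ have the value $\{0,1\}$ at $p_a$ and, if $a \in V_1$, at the atoms of the neighbours of $a$. Let it have the value $\{1\}$ elsewhere. The sets ${\uparrow}v_a$, $a \in V_i$, are exactly the maximal join-irreducible elements below the parameter $\bigcup_{a \in V_i} {\uparrow}v_a$. Finally, $a \in V_0$ and $b \in V_1$ are adjacent iff ${\uparrow}v_b \subseteq {\uparrow}v_a$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{secconc}

Over a classical propositional language with countably many atoms, pivotal relations have no normal characterization, but their first-order theory is decidable. An algorithm tells which elementary conditions are laws, and which of them complete the postulates of disjunctive closure to a representation theorem. Another tells which elementary families of pivotal relations have a normal characterization. The first-order theory becomes undecidable at the next step of Makinson's passage to non-monotonic logic, where pivots give way to preferences.

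Some questions remain. Our procedure enumerates sets whose size is a tower of exponentials in the number of quantifiers, and we have not determined the complexity of the problem. The criterion of Proposition~\ref{normal} covers families of pivotal relations, and we do not know whether normal characterizability is decidable for elementary families of arbitrary DC relations. Finally, the countability of the language is used throughout, starting with Lemma~\ref{ideals}, so uncountable languages would call for other methods.

\end{document}
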